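# A GLOBALIZED LP–NEWTON METHOD WITH CONVERGENT ITERATES FOR TAME EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch LP-Newton method of Fischer, Herrich, Izmailov, and Solodov for equations over a polyhedron guarantees stationarity of accumulation points, but not convergence of the iterates. We show that convergence can indeed fail: for a quadratic mapping in four variables, the iterates accumulate at every point of a circle. We then insert one adaptive factor into the subproblem, keeping one linear program per iteration. If the mapping is continuously differentiable and tame (for instance, semialgebraic or analytic), every sequence that does not tend to infinity has finite length and converges to a stationary point of the residual. Neither an error bound nor Lipschitz continuity of the derivative is required. Convergence extends to piecewise smooth mappings with tame selections whose residuals majorize that of the equation, as in the min-reformulation of complementarity systems. In that case, occasional additional linear programs make the limit B-stationary. Local quadratic convergence under the usual assumptions is preserved. The proofs rest on a Łojasiewicz-type inequality for the LP-Newton subproblem.

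**Key words.** constrained equations; LP-Newton method; convergence of iterates; o-minimal structures; B-stationarity; quadratic convergence.

**AMS subject classifications.** 90C33, 49M15, 65K05, 14P10

## 1. Introduction

We are concerned with the constrained equation

$$F(z)=0,\qquad z\in\Omega, \tag{1.1}$$

in which $\Omega\subset\mathbb R^n$ is a nonempty polyhedron and $F:\mathbb R^n\to\mathbb R^m$ is piecewise continuously differentiable. That is, $F$ is continuous, and there are continuously differentiable selection mappings $F^1,\dots,F^q$ such that $\mathcal A(z):=\{p\mid F^p(z)=F(z)\}$ is never empty. Smooth equations are the case $q=1$. Let $\|\cdot\|$ be the infinity-norm, and put $f:=\|F(\cdot)\|$ and $f_p:=\|F^p(\cdot)\|$. As in [12, Theorem 4.1], we assume throughout that

$$f(z)\le f_p(z)\qquad\text{for all } p \text{ and all } z\in\Omega. \tag{1.2}$$

This is automatic for $q=1$. It also holds for $F=(a,\min\{c,d\})$ when $c\ge0$ and $d\ge 0$ on $\Omega$. After slack variables are introduced, this covers complementarity systems, including the Karush–Kuhn–Tucker systems of generalized Nash equilibrium problems.

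The LP-Newton method of Facchinei, Fischer, and Herrich [10] computes its step at $z\in\Omega$, for some $p\in\mathcal A(z)$, from the linear program

$$\begin{aligned}\text{minimize}\quad&\gamma\\ \text{subject to}\quad&\|F(z)+(F^p)'(z)\zeta\|\le\gamma\|F(z)\|^2,\quad \|\zeta\|\le\gamma\|F(z)\|,\quad z+\zeta\in\Omega.\end{aligned} \tag{1.3}$$

Fischer, Herrich, Izmailov, and Solodov [12] globalized it by an Armijo linesearch for $f$. Their main result [12, Theorems 3.1 and 4.1] is that every accumulation point $\bar z$ of the iterates satisfies

$$0\in\partial f_p(\bar z)+N_\Omega(\bar z) \tag{1.4}$$

for some $p\in\mathcal A(\bar z)$. We call a point of $\Omega$ satisfying (1.4) *$p$-stationary*.

Later work added an escape procedure aimed at B-stationarity of accumulation points [11], a trust-region variant with a local analysis under Hölder metric subregularity [3], and domains of attraction for 2-regular singular solutions [13]. To the best of our knowledge, convergence of the LP-Newton sequence itself has been established only near solutions with some regularity property of this kind.

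In optimization, convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz inequality [1, 2, 15]. The closest result of this type is due to Pauwels [17], who builds on [6]. It concerns the composite Gauss–Newton method with a quadratic proximal term, for twice continuously differentiable definable mappings. That argument does not carry over to (1.3), whose solutions need not become short near a stationary point. In this respect (1.3) resembles the Frank–Wolfe subproblem, and Frank–Wolfe iterates can fail to converge for certain smooth convex functions, constructed in [5] from infinite families of polygons.

This paper settles the convergence of the iterates when the selections are tame (see the definition below).

- The method of [12] need not converge, even if $F$ is quadratic and all subproblems have unique solutions (Theorem 5.1).
- One adaptive factor in the second constraint of (1.3) removes this defect. Unless the iterates tend to infinity, they have finite length and converge to a point that is $p$-stationary for some active $p$ (Theorem 4.2, our main result). Each iteration still solves one linear program.
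- With additional linear programs at arbitrarily rare iterations, the limit is B-stationary (Theorem 4.3).

The modified method retains stationarity of accumulation points and local quadratic convergence under the assumptions of [12], without tameness (Theorems 4.1 and 4.4).

The analysis also gives new information on the unmodified method for tame selections. It converges whenever one accumulation point solves (1.1). If the derivatives are locally Lipschitz-continuous and the iterates are bounded, its residuals approach their limit at the rate $O(1/k)$, and this is sharp (Theorems 4.5 and 5.1). As in [12], the limit need not solve (1.1). We report no numerical tests.

Section 2 states the algorithm. Section 3 studies the subproblem for one smooth selection and proves the key inequality. Section 4 contains the convergence theory, and Section 5 the counterexample.

We close with notation and definitions. The solution set of (1.1) is $Z$, and $B(z,\eta)$ is the closed ball of radius $\eta$ around $z$. The symbol $\partial$ denotes the Clarke subdifferential, and $T_\Omega$, $N_\Omega$ are the tangent and normal cones. A point $\bar z\in\Omega$ is *B-stationary* if $f'(\bar z;\xi)\ge0$ for all $\xi\in T_\Omega(\bar z)$. The selections are *tame* if their restrictions to all bounded boxes are definable in one o-minimal structure on the real field [9]. Semialgebraic mappings and real-analytic mappings are tame.

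## 2. Globalized LP-Newton method

Put $M_p(z,\zeta):=\|F^p(z)+(F^p)'(z)\zeta\|$. For $z\in\Omega$ with $f_p(z)>0$, and for $\rho\in(0,1]$, consider the linear program

$$\begin{aligned}\text{minimize}\quad&\gamma\\ \text{subject to}\quad&M_p(z,\zeta)\le\gamma f_p(z)^2,\quad \|\zeta\|\le\rho\gamma f_p(z),\quad z+\zeta\in\Omega.\end{aligned} \tag{2.1}$$

The pair $(0,1/f_p(z))$ is feasible, and $\gamma>0$ on the feasible set. Hence (2.1) is solvable, with optimal value $\gamma_p(z,\rho)\in(0,1/f_p(z)]$. Define the predicted decrease

$$\delta_p(z,\rho):=f_p(z)\bigl(1-\gamma_p(z,\rho)f_p(z)\bigr)\ge0 .$$

For $\rho=1$ and $p\in\mathcal A(z)$, this is the quantity $-\Delta(z)$ of [12]. Every solution of (2.1) satisfies

$$\|\zeta\|\le\rho,\qquad M_p(z,\zeta)\le f_p(z)-\delta_p(z,\rho). \tag{2.2}$$

---

**Algorithm 1.** Fix $\sigma,\theta\in(0,1)$, $\kappa\in(1,+\infty]$, $\rho_0\in(0,1]$, and $z^0\in\Omega$. For $k=0,1,\dots$:

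1. Stop if $z^k\in Z$.
2. Pick $p_k\in\mathcal A(z^k)$ and a solution $(\zeta^k,\gamma_k)$ of (2.1) for $(p,z,\rho)=(p_k,z^k,\rho_k)$. Put $\delta_k:=\delta_{p_k}(z^k,\rho_k)$, and stop if $\delta_k=0$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with
$$f(z^k+\alpha\zeta^k)\le f(z^k)-\sigma\alpha\delta_k. \tag{2.3}$$
4. Put $z^{k+1}:=z^k+\alpha_k\zeta^k$ and
$$\rho_{k+1}:=\min\Bigl\{1,\ \kappa\sqrt{1-f(z^{k+1})/f(z^k)}\Bigr\}. \tag{2.4}$$

---

For $\kappa=+\infty$ and $\rho_0=1$, all $\rho_k$ equal 1, and this is the method of [12]. For finite $\kappa$, the factor stays equal to 1 while each step removes at least the fraction $\kappa^{-2}$ of the residual, and it becomes small when the residual stagnates. A factor in the same constraint appears in [12, Section 5], where it serves the opposite purpose of lengthening steps far from solutions.

## 3. The subproblem for a smooth selection

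### 3.1. Descent estimates

Any good trial step bounds the predicted decrease from below.

**Lemma 3.1.** *Let $(\zeta,\gamma)$ solve (2.1), and put $\delta:=\delta_p(z,\rho)$. Suppose that $\xi\in\mathbb R^n$ and $P,R>0$ satisfy*

$$z+\xi\in\Omega,\qquad\|\xi\|\le R,\qquad M_p(z,\xi)\le f_p(z)-P.$$

*Then*

$$\delta\ge P\min\{1,\|\zeta\|/R\},\qquad \delta\ge \frac{P\rho}{\rho+R}. \tag{3.1}$$

*Proof.* Put $t:=\gamma f_p(z)=1-\delta/f_p(z)$, and let $0<\lambda<\min\{1,\rho t/R\}$. The pair $(\lambda\xi,\gamma)$ satisfies the third constraint of (2.1), and it satisfies the second strictly. Since $\gamma$ is optimal, it cannot satisfy the first strictly. By convexity,

$$f_p(z)-\delta\le M_p(z,\lambda\xi)\le f_p(z)-\lambda P.$$

Thus $\delta\ge P\min\{1,\rho t/R\}$, and the first estimate follows from $\|\zeta\|\le\rho t$. The second is clear if $\delta\ge P$. Otherwise $\delta R\ge\rho Pt\ge\rho(P-\delta)$, because $P\le f_p(z)$. □

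Let $K\subset\Omega$ be compact, and let $\omega$ be a nondecreasing modulus of continuity of $(F^p)'$ on the set of points within distance 1 of $K$. By (2.2), convexity, and the mean-value theorem, every solution of (2.1) with $z\in K$ satisfies

$$f_p(z+\alpha\zeta)\le f_p(z)-\alpha\delta_p(z,\rho)+\alpha\|\zeta\|\,\omega(\alpha\|\zeta\|),\qquad \alpha\in[0,1]. \tag{3.2}$$

**Lemma 3.2.** *(a) If $z$ is $p$-stationary and $f_p(z)>0$, then $\delta_p(z,\rho)=0$. If $\bar z\in\Omega$ is not $p$-stationary, there is $c>0$ such that $\delta_p(z,\rho)\ge c\rho$ for all $z\in\Omega$ near $\bar z$ and all $\rho\in(0,1]$.*

*(b) For every compact $K\subset\Omega$ and every $c>0$ there is $\bar\alpha\in(0,1]$ with the following property. If $z\in K$ and $\delta_p(z,\rho)\ge c\rho$, then every solution of (2.1) satisfies*

$$f_p(z+\alpha\zeta)\le f_p(z)-\sigma\alpha\delta_p(z,\rho)\qquad\text{for all }\alpha\in[0,\bar\alpha].$$

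*Proof.* By the chain rule [8, Theorem 2.3.10], $f_p$ at $z$ and the convex function $M_p(z,\cdot)$ at 0 have the same subdifferential and the same directional derivatives. Hence $z$ is $p$-stationary if and only if 0 minimizes $M_p(z,\cdot)$ over $\Omega-z$. Together with (2.2), this gives the first claim.

If $\bar z$ is not $p$-stationary, some $y\in\Omega$ satisfies $M_p(\bar z,y-\bar z)<f_p(\bar z)$. By continuity, Lemma 3.1 applies at all nearby $z\in\Omega$ with $\xi:=y-z$ and fixed $P$ and $R$. So we may take $c:=P/(1+R)$.

For (b), use (3.2) and $\|\zeta\|\le\rho\le1$, and choose $\bar\alpha$ with $\omega(\bar\alpha)\le(1-\sigma)c$. □

The same proof shows that $z$ is $p$-stationary exactly when $f_p'(z;\cdot)\ge0$ on $T_\Omega(z)$. Moreover, $\mathcal A(y)\subset\mathcal A(z)$ for $y$ near $z$, so (1.2) gives $f=\min_{p\in\mathcal A(z)}f_p$ on $\Omega$ near $z$. Consequently, *$z$ is B-stationary if and only if it is $p$-stationary for all $p\in\mathcal A(z)$.*

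### 3.2. A Łojasiewicz-type inequality

We use the following facts from [9].

- Sets and functions obtained from definable ones by first-order formulas are definable. This includes derivatives, infima, and suprema.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A real definable function on $(0,\varepsilon)$ is continuously differentiable and monotone on some smaller interval $(0,\varepsilon']$.
- Semialgebraic mappings, and analytic mappings restricted to bounded boxes, are definable in the globally subanalytic structure. In that structure, a positive definable function on $(0,\varepsilon)$ is asymptotic to a multiple of a power of its argument at $0+$.

We also use Hoffman's bound [14]: the distance to $\Omega$ is at most a constant $c_\Omega$ times the largest violation of the affine inequalities defining $\Omega$.

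The next result says that a short feasible step lowers the *linearized* residual almost to any given level $v$ slightly below the current one. Following a worst-case definable curve is the idea of Kurdyka [15]. The conclusion can be viewed as a counterpart, for the LP-Newton model, of the inequality $|g(z)-g(\bar z)|\le C\|z-\bar z\|\|g'(z)\|$ for analytic functions $g$ [4].

**Proposition 3.3.** *Let the selections be tame, let $K\subset\Omega$ be compact, and let $v\ge0$. Then there exist $\varepsilon>0$ and a nonincreasing integrable function $\psi:(0,\varepsilon)\to(0,+\infty)$, with $s\psi(s)\le1/2$, having the following property. For all $p$ and all $z\in K$ with $s:=f_p(z)-v\in(0,\varepsilon)$, there is $\xi$ such that*

$$z+\xi\in\Omega,\qquad\|\xi\|\le s\psi(s),\qquad M_p(z,\xi)\le v+s^2\psi(s). \tag{3.3}$$

*For semialgebraic or analytic selections, one can take $\psi(s)=Cs^{-\vartheta}$ with $C>0$ and $\vartheta\in[1/2,1)$.*

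*Proof.* It suffices to treat one $p$, since the resulting functions can be added. The bound $s\psi(s)\le1/2$ is obtained by decreasing $\varepsilon$, because $s\psi(s)\le\int_0^s\psi$. After enlarging $K$, we may assume that it is the intersection of $\Omega$ with a box.

For $z\in K$ with $s=f_p(z)-v>0$, define

$$T(z):=\inf_{\xi\in\Omega-z}\max\Bigl\{\frac{\|\xi\|}{s},\ \frac{M_p(z,\xi)-v}{s^2}\Bigr\}\in[0,1/s].$$

The set of values of $f_p-v$ on $K$ is definable. It therefore either misses some interval $(0,\varepsilon)$, and there is nothing to prove, or contains one. In the latter case, put

$$\tau(s):=\sup\{T(z)\mid z\in K,\ f_p(z)=v+s\}.$$

Choose a definable curve $z(s)\in K$ with $f_p(z(s))=v+s$ and $T(z(s))\ge\tau(s)-1$. We shall show that $\tau$ is integrable near 0.

Let $g_1,\dots,g_N$ be the $2m$ functions $\pm F^p_i-v$, together with affine functions whose nonpositivity defines $\Omega$. Put

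$$h_j(s):=g_j(z(s))/s .$$

Then $h_j\le1$ for every $j$. Decreasing $\varepsilon\le 1$, we may assume that $\tau$, all $h_j$, and all components of $z(\cdot)$ are continuously differentiable and monotone on $(0,\varepsilon]$.

The components of $z(\cdot)$ are bounded, so $\|\dot z\|$ is integrable. The function

$$E(s):=\sum_{j=1}^N\max\{0,-\dot h_j(s)\}$$

is integrable as well. Indeed, a nondecreasing $h_j$ contributes nothing, and a nonincreasing one contributes $h_j(0+)-h_j(\varepsilon)\le1-h_j(\varepsilon)$ to the integral.

Now take $\xi^0:=-s\dot z(s)$. By the chain rule,

$$g_j(z(s))+\langle g_j'(z(s)),\xi^0\rangle=sh_j(s)-s\frac{d}{ds}\bigl(sh_j(s)\bigr)=-s^2\dot h_j(s)\le s^2E(s).$$

Hence $M_p(z(s),\xi^0)\le v+s^2E(s)$, and $z(s)+\xi^0$ violates the inequalities defining $\Omega$ by at most $s^2E(s)$. Hoffman's bound gives $\xi\in\Omega-z(s)$ with $\|\xi-\xi^0\|\le c_\Omega s^2E(s)$. As $(F^p)'$ is bounded on $K$, there is $C$, independent of $s$, such that

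$$\tau(s)\le1+T(z(s))\le1+\|\dot z(s)\|+CE(s).$$

Thus $\tau$ is integrable. Put $\psi:=1+\tau$ if $\tau$ is nonincreasing, and $\psi\equiv1+\tau(\varepsilon)$ otherwise. Then $T(z)<\psi(s)$ for all $z$ in question, which gives (3.3).

In the globally subanalytic case, $\psi$ is asymptotic to a multiple of a power of $s$, and integrability forces the exponent to exceed $-1$. This proves the last claim. □

For $v=0$, the existence of $\xi$ in (3.3) means precisely that $\gamma_p(z,1)\le\psi(f_p(z))$. The local theory of [10] assumes that this optimal value is bounded. For tame selections, it always has an integrable majorant.

**Corollary 3.4.** *Let $z\in\Omega$, $v\ge0$, and $s:=f_p(z)-v>0$. Suppose that (3.3) holds for some $\xi$, with $0<s\psi(s)\le1/2$. Then, for any $\rho\in(0,1]$ and any solution $(\zeta,\gamma)$ of (2.1), the number $\delta:=\delta_p(z,\rho)$ satisfies*

$$\delta\ge\frac{s\rho}{2(\rho+s\psi(s))}\ge\frac{s\rho}{3}, \tag{3.4}$$

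$$\|\zeta\|\le2\delta\max\{\psi(s),\rho/s\}. \tag{3.5}$$

*If $v=0$, then in addition*

$$\gamma\le\psi(s)/\rho,\qquad\|\zeta\|\le s\psi(s),\qquad\|\zeta\|\le2\delta\psi(s). \tag{3.6}$$

*Proof.* Apply Lemma 3.1 with $P:=s/2$ and $R:=s\psi(s)$. The second estimate in (3.1) gives (3.4). The first gives $\|\zeta\|\le2\delta\psi(s)$ if $\|\zeta\|\le s\psi(s)$. Otherwise it gives $\delta\ge s/2$, and hence $\|\zeta\|\le\rho\le2\delta\rho/s$. This proves (3.5).

If $v=0$, the pair $(\xi,\psi(s)/\rho)$ is feasible in (2.1). So $\gamma\le\psi(s)/\rho$ and $\|\zeta\|\le\rho\gamma s\le s\psi(s)$, and the first of the two cases occurs. □

## 4. The case of piecewise smooth equations

All results in this section include smooth equations as the case $q=1$. We write

$$\phi_k:=f(z^k),\qquad d_k:=\phi_k-\phi_{k+1}.$$

For an infinite sequence we also write $v:=\lim\phi_k$ and $s_k:=\phi_k-v$. By (2.3) and (2.4),

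$$d_k\ge\sigma\alpha_k\delta_k>0,\qquad\rho_{k+1}\ge\sqrt{d_k/\phi_k}\ge\sqrt{d_k/\phi_0}. \tag{4.1}$$

In particular, $s_k>0$. Given $\psi$, we put $\Psi(s):=\int_0^s\psi$.

### 4.1. Global convergence

**Lemma 4.1.** *Algorithm 1 is well-defined, and it can stop only at a point that is $p$-stationary for some active $p$. If it generates a bounded infinite sequence, then $\liminf\delta_k/\rho_k=0$.*

*Proof.* We have $f(z^k)=f_{p_k}(z^k)$, and $f\le f_{p_k}$ on $\Omega$. So Lemma 3.2(b), with $K=\{z^k\}$ and $c=\delta_k/\rho_k$, shows that the linesearch is finite. The claim on termination follows from Lemma 3.2(a), and is trivial in step 1.

Suppose that the sequence is bounded and that $\delta_k\ge c\rho_k$ for all large $k$, with some $c>0$. Then $\alpha_k\ge\theta\bar\alpha$ by Lemma 3.2(b), and (4.1) yields $d_k\ge c'\sqrt{d_{k-1}}$ with a fixed $c'>0$. This is incompatible with $0<d_k\to0$. □

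We shall repeatedly use the standard trapping argument; see, e.g., [1].

**Lemma 4.2.** *Let $V_k\ge0$, and suppose that $\|z^{k+1}-z^k\|\le V_k-V_{k+1}$ whenever $k\ge k_0$ and $z^k\in B(\bar z,\eta)$. If $\|z^j-\bar z\|+V_j\le\eta$ for some $j\ge k_0$, then for all $k\ge j$,*

$$z^k\in B(\bar z,\eta),\qquad\sum_{i\ge k}\|z^{i+1}-z^i\|\le V_k .$$

*In particular, if $\bar z$ is an accumulation point and $V_k\to0$, the sequence has finite length and converges to $\bar z$.*

*Proof.* By induction, $\|z^k-\bar z\|+V_k\le\eta$ for all $k\ge j$. Now sum the assumed inequalities. □

First, the factor $\rho_k$ does not affect the stationarity conclusion of [12]. Tameness is not needed here.

**Theorem 4.1.** *For any $\kappa\in(1,+\infty]$, every accumulation point $\bar z$ of a sequence generated by Algorithm 1 is $p$-stationary for some $p\in\mathcal A(\bar z)$.*

*Proof.* Suppose not. By Lemma 3.2(a), and since $\mathcal A(z)\subset\mathcal A(\bar z)$ near $\bar z$, there are $c,\eta>0$ such that $\delta_k\ge c\rho_k$ whenever $z^k\in B(\bar z,\eta)$. For these $k$,

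$$\|z^{k+1}-z^k\|\le\alpha_k\rho_k\le d_k/(\sigma c).$$

Lemma 4.2 with $V_k:=s_k/(\sigma c)$ gives $z^k\to\bar z$. Then $\delta_k\ge c\rho_k$ for all large $k$, contradicting Lemma 4.1. □

The following is our main result.

**Theorem 4.2.** *Let the selections be tame, let (1.2) hold, and let $\kappa<+\infty$. For any starting point and any choices made in step 2 of Algorithm 1, one of the following holds.*

*(i) The algorithm stops at a point $\bar z$.*

*(ii) $\|z^k\|\to\infty$.*

*(iii) $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{z^k\}$ converges to a point $\bar z$.*

*In cases (i) and (iii), $\bar z$ is $p$-stationary for some $p\in\mathcal A(\bar z)$. For $\kappa=+\infty$, (iii) holds whenever the sequence has an accumulation point in $Z$.*

*Proof.* In view of Lemma 4.1 and Theorem 4.1, it remains to prove (iii) for an infinite sequence with an accumulation point $\bar z$. Then $v=f(\bar z)$. Apply Proposition 3.3 with this $v$ and $K:=\Omega\cap B(\bar z,1)$, and choose $k_0\ge1$ with $s_{k_0}<\varepsilon$.

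Let $k\ge k_0$ and $z^k\in K$. Corollary 3.4 applies at $z^k$, with $p=p_k$ and $s=s_k$. Since $\psi$ is nonincreasing,

$$d_k\psi(s_k)\le\Psi(s_k)-\Psi(s_{k+1}).$$

If $v=0$, then for any $\kappa$, (3.6) and (4.1) give

$$\|z^{k+1}-z^k\|\le2\alpha_k\delta_k\psi(s_k)\le\frac2\sigma\bigl(\Psi(s_k)-\Psi(s_{k+1})\bigr). \tag{4.2}$$

So Lemma 4.2 applies with $V_k:=2\Psi(s_k)/\sigma$.

Now let $v>0$ and $\kappa<+\infty$. By (2.4),

$$\rho_k\le\kappa\sqrt{d_{k-1}/v}\le\kappa\sqrt{s_{k-1}/v}. \tag{4.3}$$

Hence (3.5) and (4.1) give

$$\|z^{k+1}-z^k\|\le\frac2\sigma\Bigl(d_k\psi(s_k)+\frac{\kappa}{\sqrt v}\,\frac{d_k\sqrt{s_{k-1}}}{s_k}\Bigr).$$

Since $d_k=s_k-s_{k+1}\le s_k$,

$$\frac{d_k\sqrt{s_{k-1}}}{s_k}=\frac{d_k}{s_k}\bigl(\sqrt{s_{k-1}}-\sqrt{s_k}\bigr)+\frac{d_k}{\sqrt{s_k}}\le\bigl(\sqrt{s_{k-1}}-\sqrt{s_k}\bigr)+2\bigl(\sqrt{s_k}-\sqrt{s_{k+1}}\bigr).$$

Therefore $\|z^{k+1}-z^k\|\le V_k-V_{k+1}$, where

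$$V_k:=\frac2\sigma\Bigl(\Psi(s_k)+\frac{\kappa}{\sqrt v}\bigl(\sqrt{s_{k-1}}+2\sqrt{s_k}\bigr)\Bigr)\to0 .$$

Lemma 4.2 completes the proof. □

Case (ii) is excluded if $\{z\in\Omega\mid f(z)\le f(z^0)\}$ is bounded. For smooth equations, the point $\bar z$ in Theorem 4.2 is B-stationary.

### 4.2. B-stationarity of the limit

For $q>1$, the limit may fail to be stationary for some of the active selections. Escape steps for the LP-Newton method were introduced in [11], and the use of nearly active pieces is familiar from [16]. The new difficulty is that escape steps could destroy convergence of the sequence.

Estimate (3.4) resolves this. Near an accumulation point, the computable number $\phi_k-3\delta_k/\rho_k$ is eventually a lower bound for the limit value $v$. We accept an escape step only if it goes below this number.

---

**Algorithm 2.** Fix $\bar\chi>0$ and a positive sequence $\chi_j\to0$, and put $j:=0$. Run Algorithm 1 with two changes.

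(A) If $\delta_k=0$ in step 2, try the other indices in $\mathcal A(z^k)$. Stop only if all of them give $\delta_k=0$.

(B) If $\delta_k/\rho_k\le\chi_j$ after step 2, increase $j$ by 1 and make the following *trial*. For each $p$ with $f_p(z^k)\le f(z^k)+\bar\chi$ and $\delta_p(z^k,1)>0$, compute $y^p$ by one iteration of Algorithm 1 for the smooth mapping $F^p$, from $z^k$ and with $\rho=1$. If

$$f(y^p)<f(z^k)-3\delta_k/\rho_k \tag{4.4}$$

for some $p$, make the *escape step* $z^{k+1}:=y^p$, define $\rho_{k+1}$ by (2.4), and pass to the next iteration. Otherwise continue with step 3.

---

Trials can be made as rare as desired by letting $\chi_j$ decrease rapidly. One trial may, however, involve many selections.

**Theorem 4.3.** *Let the selections be tame, let (1.2) hold, and let $\kappa<+\infty$. Then Algorithm 2 either stops at a B-stationary point, or generates a sequence with $\|z^k\|\to\infty$, or generates a sequence of finite length converging to a B-stationary point. In the last case, it makes only finitely many escape steps.*

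*Proof.* The claim on termination follows from (A), Lemma 3.2(a), and the characterization of B-stationarity after that lemma.

Let the sequence be infinite, with an accumulation point $\bar z$. The values $\phi_k$ still decrease strictly, and (2.4) holds at every iteration. Take $K$ and $k_0$ as in the proof of Theorem 4.2. If $k\ge k_0$ and $z^k\in K$, then (3.4) gives

$$\phi_k-3\delta_k/\rho_k\le v<\phi_{k+1},$$

so iteration $k$ is not an escape step. The estimates in the proof of Theorem 4.2 therefore hold for all such $k$. Hence the sequence has finite length, it converges to $\bar z$, and escape steps eventually cease.

The tail of the sequence is thus a bounded run of Algorithm 1. By Lemma 4.1 there are infinitely many trials, and along them the right-hand side of (4.4) tends to $v$.

Suppose that $\bar z$ is not $p$-stationary for some $p\in\mathcal A(\bar z)$. By Lemma 3.2, this $p$ takes part in all late trials, and

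$$f(y^p)\le f_p(y^p)\le f_p(z^k)-c$$

with $c>0$ independent of $k$. As $f_p(z^k)\to v$, condition (4.4) holds in all late trials. This is a contradiction. □

### 4.3. Local quadratic convergence

Near $\bar z\in Z$, consider the condition

$$\gamma_p(z,1)\le\psi(f(z)) \tag{4.5}$$

for all $z\in\Omega\setminus Z$ close to $\bar z$ and all $p\in\mathcal A(z)$ that step 2 may select. Here $\psi$ is positive, nonincreasing, and integrable near 0. By Proposition 3.3, this holds at *every* solution when the selections are tame.

With constant $\psi$, condition (4.5) is Assumption 3 of [10], which is among the hypotheses of [12, Theorem 4.2]. For Lipschitz-continuous derivatives, it follows from the error bounds assumed in [12, Theorem 3.3 and Corollary 4.1]: take for $\xi$ in (3.3) the step to a nearest zero of $F^p$ in $\Omega$.

**Theorem 4.4.** *Let (4.5) hold near $\bar z\in Z$, and let $\kappa\in(1,+\infty]$.*

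*(a) If Algorithm 1 or 2 produces an iterate close enough to $\bar z$, then it either stops in $Z$ or converges to some $\hat z\in Z$.*

*(b) Suppose in addition that $\psi$ is a constant $\Gamma$, and that $(F^p)'$ is Lipschitz-continuous near $\bar z$ for all $p\in\mathcal A(\bar z)$. Then the convergence in (a) is Q-quadratic, and $\alpha_k=\rho_k=1$ for all large $k$.*

*Proof.* Choose $\eta>0$ so small that Corollary 3.4 applies, with level 0, at all iterates in $B(\bar z,\eta)\setminus Z$. At such an iterate, $\delta_k\ge\phi_k\rho_k/3>0$. So the algorithm does not stop in step 2, condition (4.4) fails, and (4.2) holds with $\phi_k$ and $\phi_{k+1}$ in place of $s_k$ and $s_{k+1}$.

Apply Lemma 4.2 with $V_k:=2\Psi(\phi_k)/\sigma$. If some iterate is close enough to $\bar z$, all later ones stay in the ball. If there are infinitely many, they converge to some $\hat z$, and

$$\|z^k-\hat z\|\le2\Psi(\phi_k)/\sigma. \tag{4.6}$$

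Since $\phi_k\le3\delta_k/\rho_k$, Lemma 4.1 gives $\phi_k\to0$. This proves (a).

For (b), let $L$ be a common Lipschitz constant of the derivatives, decreasing $\eta$ if necessary. By (3.2) and (3.6), for large $k$,

$$f(z^k+\zeta^k)\le\phi_k-\delta_k+L\|\zeta^k\|^2\le\phi_k-(1-2L\Gamma^2\phi_k)\delta_k .$$

Hence eventually $\alpha_k=1$. Then (3.4) and (4.1) give $\rho_{k+1}\ge\sqrt{\sigma\rho_k/3}$, so $\rho_k\ge\sigma/4$ for large $k$. Using (3.6) again,

$$\phi_{k+1}\le\gamma_k\phi_k^2+L\|\zeta^k\|^2\le(4\Gamma/\sigma+L\Gamma^2)\phi_k^2 .$$

As $\kappa>1$, rule (2.4) eventually gives $\rho_k=1$. Finally, by (4.6) and local Lipschitz continuity of $F$,

$$\|z^{k+1}-\hat z\|=O(\phi_{k+1})=O(\phi_k^2)=O(\|z^k-\hat z\|^2).\qquad\square$$

### 4.4. Rates without an error bound

Suppose that $z^k\to\bar z$. We say that $\vartheta\in[1/2,1)$ is an *exponent at $\bar z$* if, for some $c_0>0$, all $p\in\mathcal A(\bar z)$, and all $z\in\Omega$ near $\bar z$ with $f_p(z)>v=f(\bar z)$,

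$$\begin{aligned}\operatorname{dist}\bigl(0,\partial f_p(z)+N_\Omega(z)\bigr)&\ge c_0(f_p(z)-v)^\vartheta&&\text{if }v>0,\\ \gamma_p(z,1)&\le c_0^{-1}f_p(z)^{-\vartheta}&&\text{if }v=0.\end{aligned} \tag{4.7}$$

The first line is the usual Łojasiewicz inequality. For semialgebraic or analytic selections, an exponent always exists by Proposition 3.3. For the first line, note that (3.3) gives $\langle g,\xi\rangle\le-s/2$ for every $g\in\partial f_p(z)+N_\Omega(z)$.

Part (b) below gives the rates known for proximal methods [2].

**Theorem 4.5.** *Let the selections be tame, with locally Lipschitz-continuous derivatives, and let Algorithm 1 generate a bounded infinite sequence.*

*(a) If $\kappa=+\infty$, then $s_k=O(1/k)$ and $\min_{i\le k}\delta_i=O(1/k)$.*

*(b) Let $\kappa<+\infty$, and let $\vartheta$ be an exponent at the limit $\bar z$. If $\vartheta=1/2$, then $\{s_k\}$ and $\{z^k\}$ converge R-linearly. If $\vartheta>1/2$, then*

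$$s_k=O\bigl(k^{-1/(2\vartheta-1)}\bigr),\qquad\|z^k-\bar z\|=O\bigl(k^{-(1-\vartheta)/(2\vartheta-1)}\bigr).$$

*The constants may depend on the problem and on the run.*

*Proof.* Below, $k$ is large, and $c$ and $C$ are positive constants independent of $k$ that may change from line to line. By (3.2) with $\omega(t)=Lt$, we have $\alpha_k\ge\min\{1,\theta(1-\sigma)\delta_k/(L\|\zeta^k\|^2)\}$. Therefore

$$d_k\ge c\min\{\delta_k,\ \delta_k^2/\|\zeta^k\|^2\}. \tag{4.8}$$

(a) Since $\|\zeta^k\|\le1$ and $\delta_k\le\phi_0$, we get $d_k\ge c\delta_k^2$. Proposition 3.3 and (3.4) give $\delta_k\ge s_k/3$. Thus $1/s_{k+1}-1/s_k\ge d_k/s_k^2\ge c$, which is the first estimate. The second follows from $ck\min_{k\le i<2k}\delta_i^2\le s_k$.

(b) Put $a_k:=s_k^{2\vartheta}\le s_k\le1$. We claim that

$$d_k\ge c\min\bigl\{a_k,\ \sqrt{a_kd_{k-1}},\ a_k^2/d_{k-1}\bigr\}. \tag{4.9}$$

If $v=0$, use Corollary 3.4 with $\psi(s)=s^{-\vartheta}/c_0$. It gives $\delta_k/\|\zeta^k\|\ge c\sqrt{a_k}$ and

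$$\delta_k\ge c\min\{a_k,\rho_k\sqrt{a_k}\}. \tag{4.10}$$

Then (4.9) follows from (4.1) and (4.8).

If $v>0$, put $p:=p_k$, $\mu:=c_0s_k^\vartheta/4$, and $R:=c_1s_k^\vartheta$. Here $c_1>0$ is fixed and so small that $\mu R\le s_k/2$ and $LR\le\mu/2$. Let $y$ minimize $f_p+\mu\|\cdot-z^k\|$ over $\Omega\cap B(z^k,R)$.

If $\|y-z^k\|=R$, then $f_p(y)\le\phi_k-\mu R$. Otherwise, the optimality condition gives $\operatorname{dist}(0,\partial f_p(y)+N_\Omega(y))\le\mu$. By (4.7), this implies $f_p(y)\le v+s_k/2\le\phi_k-\mu R$. In both cases,

$$M_p(z^k,y-z^k)\le f_p(y)+LR^2\le\phi_k-\mu R/2 .$$

So Lemma 3.1 gives (4.10) again. By (2.2), (4.1), and (4.3), we have $\|\zeta^k\|\le\rho_k$ and $c\,d_{k-1}\le\rho_k^2\le Cd_{k-1}$. Now (4.8) yields (4.9).

To solve this recursion, put

$$x_k:=d_{k-1}/a_k,\qquad\lambda_k:=\max\{0,-\log x_k\},\qquad\pi_k:=\log(1+x_k).$$

By (4.9), $x_{k+1}\ge d_k/a_k\ge c\min\{1,\sqrt{x_k},1/x_k\}$. Hence $\lambda_{k+1}\le C+\lambda_k/2+\pi_k$.

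Fix a large $k_1$, and let $\bar\lambda$ and $\bar\pi$ be the averages over the indices $k_1,\dots,k$. Summation gives $\bar\lambda\le C+2\bar\pi$. Also $\pi_k\ge\log(1+e^{-\lambda_k})$, so Jensen's inequality gives $\bar\pi\ge\log(1+e^{-C-2\bar\pi})$. It follows that $\bar\pi\ge c$.

Since $t\mapsto t^{2\vartheta}$ has Lipschitz constant at most 2 on $[0,1]$,

$$\int_{s_k}^{s_{k-1}}\frac{dt}{t^{2\vartheta}}\ge\int_{s_k}^{s_{k-1}}\frac{dt}{a_k+2(t-s_k)}\ge\frac{\pi_k}{2}.$$

Thus $\int_{s_k}^1t^{-2\vartheta}dt\ge c(k-k_1)$, which gives the rates for $s_k$.

For $v=0$, the rates for $z^k$ follow from (4.6). For $v>0$, (4.3) and the Cauchy–Schwarz inequality give $\sum_{i=k}^{2k-1}\|z^{i+1}-z^i\|\le C\sqrt{ks_{k-1}}$, and it remains to sum over dyadic blocks. □

## 5. An example of nonconvergence

We show that the requirement $\kappa<+\infty$ in Theorem 4.2 cannot be dropped and that Theorem 4.5(a) is sharp. The example uses the zigzagging known from the Frank–Wolfe method [7] to drive a rotation.

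Let $z=(u,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $\Omega:=\{z\mid u\ge0\}$. Identify $\mathbb R^2$ with $\mathbb C$, and write $|w|$ for the modulus. For $\nu\in\{-1,1\}$, put

$$W^\nu(z):=w-2\nu y(1+\mathrm i)w,$$

with real components $W^\nu_1$ and $W^\nu_2$. Let $F:\mathbb R^4\to\mathbb R^9$ have the quadratic components

$$F_0(z):=1+u+y^2,\qquad F_0(z)+\nu y-\tfrac12\pm W^\nu_j(z)\quad(\nu=\pm1,\ j=1,2). \tag{5.1}$$

Then $f\ge F_0\ge1$ on $\Omega$, and $f=F_0$ near the origin.

**Theorem 5.1.** *Let $\sigma,\theta\in(0,1)$, $\kappa=+\infty$, and $\rho_0=1$. For almost every starting point in some nonempty open subset of $\Omega$, Algorithm 1 applied to (5.1) has the following properties.*

*(a) All subproblems have unique solutions, and the sequence is infinite and bounded.*

*(b) Its accumulation points form a circle of positive radius.*

*(c) There is $c>0$ such that $\delta_k\ge s_k\ge c/k$ for all $k\ge1$.*

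*Proof.* Let $U:=\{z\mid 0<u\le\eta,\ 0<|y|\le\eta,\ |w|\le\eta\}$, where $\eta>0$ is small, depending on $\sigma$. We omit the index $p$.

*The subproblem.* Let $z\in U$, $\nu:=-\operatorname{sign}y$, and $M^*:=1-|y|-y^2$. For $\zeta=(\zeta_u,\zeta_y,\zeta_w)\in\Omega-z$, put

$$\lambda:=\nu(y+\zeta_y)-\tfrac12,\qquad N:=\|W^\nu(z)+(W^\nu)'(z)\zeta\|.$$

The linearization of $F_0$ equals $M^*+(u+\zeta_u)-2|y|\lambda$. Using $F_0$ and the four components with sign $\nu$, we obtain

$$\begin{aligned}M(z,\zeta)&\ge M^*+(u+\zeta_u)-2|y|\lambda+\max\{0,\lambda+N\}\\&\ge M^*+(u+\zeta_u)+2|y|N\ \ge\ M^*.\end{aligned}$$

Since $0<2|y|<1$, the equality $M(z,\zeta)=M^*$ forces $u+\zeta_u=\lambda=N=0$. This means

$$\zeta_u=-u,\qquad\zeta_y=\frac\nu2-y,\qquad\zeta_w=\frac{\mathrm iw}{1+2(1+\mathrm i)|y|}. \tag{5.2}$$

For this $\zeta$, five linearized components equal $M^*$, and the other four are $O(\eta)$. So indeed $M(z,\zeta)=M^*$. Moreover, $\|\zeta\|=\frac12+|y|<M^*/f(z)$. Thus (5.2), with $\gamma=M^*/f(z)^2$, is the unique solution of (2.1), and

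$$\delta=f(z)-M^*=u+|y|+2y^2>0.$$

We have $F_0(z+\alpha\zeta)=f(z)-\alpha\delta+\alpha^2(\frac12+|y|)^2$. So every accepted stepsize satisfies

$$\alpha\bigl(\tfrac12+|y|\bigr)^2\le(1-\sigma)\delta,\qquad\text{and hence}\quad\alpha\le4\delta\le\sigma/2, \tag{5.3}$$

the last inequality by the choice of $\eta$.

*The iterates.* If $z^k\in U$, then

$$u_{k+1}=(1-\alpha_k)u_k,\qquad y_{k+1}=(1-\alpha_k)y_k\pm\alpha_k/2,\qquad w_{k+1}=(1+x_k)w_k,$$

where $x_k:=\mathrm i\alpha_k/(1+2(1+\mathrm i)|y_k|)$. Here $|x_k|\le\alpha_k\le1/2$ and $|x_k-\mathrm i\alpha_k|\le3\alpha_k|y_k|$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$,

$$w_{k+1}=\exp(\mathrm i\alpha_k+e_k)\,w_k,\qquad|e_k|\le\alpha_k^2+3\alpha_k|y_k|\le7\alpha_k\delta_k\le7d_k/\sigma. \tag{5.4}$$

Start with

$$u_0>0,\qquad u_0+y_0^2<\min\{\eta^2,\sigma/7\},\qquad0<|w_0|<\eta/3,$$

and with $y_0$ outside the countable field $\mathbb Q(\theta)$. By induction, all iterates lie in $U$, for the following reasons.

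- Since $\alpha_k\in\mathbb Q(\theta)$ and $\alpha_k<1$, we have $u_{k+1}>0$ and $y_{k+1}\notin\mathbb Q(\theta)$. In particular, $y_{k+1}\ne0$.
- By descent, $u_{k+1}+y_{k+1}^2\le\phi_{k+1}-1<\eta^2$.
- By (5.4), $\sum_{j\le k}|e_j|\le7(\phi_0-1)/\sigma<1$, so $|w_{k+1}|\le3|w_0|<\eta$.

This proves (a).

We have $\phi_k-1=u_k+y_k^2\le\delta_k$, and $\liminf\delta_k=0$ by Lemma 4.1. Hence $v=1$, $u_k\to0$, $y_k\to0$, and, by (5.3), $\alpha_k\to0$. Since $u_k=u_0\prod_{j<k}(1-\alpha_j)\to0$, the series $\sum\alpha_k$ diverges. By (5.4),

$$w_k=w_0\exp\Bigl(\sum_{j<k}e_j\Bigr)\exp\Bigl(\mathrm i\sum_{j<k}\alpha_j\Bigr).$$

The first exponential has a nonzero limit. The second accumulates at every point of the unit circle. This proves (b).

*The lower bound.* Put $\beta_k:=\alpha_k(\frac12+|y_k|)$, so that $|y_{k+1}|=\bigl||y_k|-\beta_k\bigr|$. By (5.3), $\beta_k\le2u_k+2(1-\sigma)|y_k|$. Thus

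$$|y_{k+1}|\le\max\{(1-\alpha_k)|y_k|,\ 2u_k+(1-\sigma)|y_k|\}.$$

Let $\Lambda:=\max\{|y_0|/u_0,4/\sigma\}$. Since $\alpha_k\le\sigma/2$, induction gives $|y_k|\le\Lambda u_k$ for all $k$. Then $\alpha_k\le4\delta_k\le4(1+2\Lambda)u_k$, and

$$\frac1{u_{k+1}}-\frac1{u_k}=\frac{\alpha_k}{(1-\alpha_k)u_k}\le8(1+2\Lambda).$$

Consequently $\delta_k\ge s_k\ge u_k\ge c/k$. □

**Remark 5.1.** The second constraint of (2.1) is inactive in this example. Relaxing it as in [12, Section 5] therefore changes nothing. The absence of solutions is not essential either. Multiplying $F$ by $1-\max\{0,u-1\}^3$ gives a solvable semialgebraic problem with the same iterates.

**Remark 5.2.** At the stationary points $(0,0,w)$ near the origin, (4.7) holds with $\vartheta=1/2$. By Theorems 4.2 and 4.5, any sequence generated with $\kappa<+\infty$ that accumulates at such a point converges to it R-linearly.
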